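# A Cantor Set of Thresholds in Optimal Switching of One-Dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the description of optimal switching by finitely many thresholds breaks down for a continuum of regimes, even for geometric Brownian motion with power data. A firm may at any time replace its plant by one of any size $z\in[0,1]$. Profit is linear in size and price, and a new plant costs $z^p/p$. For $p=1$ a single threshold is optimal. For every $p>1$ sufficiently close to 1, we prove that the boundary of the investment region of a firm without a plant is a Cantor set. Its Hausdorff dimension is $\log 2/\log(1+p)$, up to an error exponentially small in $1/(p-1)$. From all but countably many points of this set the firm has no optimal strategy, while from every other price it has one with boundedly many switches. The same holds for smooth nondegenerate diffusions absorbed at the ends of a bounded interval, when the profit rate is smooth, positive and nondecreasing and the size limit does not bind. Restricting these models to $m$ equally spaced sizes leaves at least a positive power of $m$ thresholds.

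## 1 Introduction

Optimal switching is a standard model of a firm that adapts its mode of operation to a random price. Much of its appeal in one dimension comes from the form of the answer, which is usually a short list of price thresholds. It is natural to ask how far this form persists as the number of modes grows.

We study the following problem. A plant of size $z\in[0,1]$ earns at a rate proportional to $zX_s$, where the price $X$ is a geometric Brownian motion. The firm may scrap its plant whenever it likes and buy one of size $\zeta$ for $\zeta^p/p$. Equivalently, capital has a linear price, and output is Cobb–Douglas with exponent $1/p$.

Several lines of work lead to this model. McDonald and Siegel (1986) solve the problem with one available plant. Brennan and Schwartz (1985), Dixit (1989) and Brekke and Øksendal (1994) treat opening and closing. Pham, Ly Vath and Zhou (2009) reduce a class of problems with finitely many regimes to finitely many thresholds. Chronopoulos, Hagspiel and Fleten (2017) and Bensoussan and Chevalier-Roignant (2019) study staged investment with a choice of capacity. The closest precedent is Décamps, Mariotti and Villeneuve (2006). They show that with two alternative plants the investment region can consist of two intervals, also when upgrading is allowed. Other disconnected regions appear in Bayraktar and Egami (2010) and, for three regimes and a finite horizon, in Ha and Jeon (2026). Fractal optimal syntheses are known in multidimensional deterministic control (Zelikin, Lokutsievskii and Hildebrand, 2017). We know of no earlier switching problem with analytic data whose thresholds fill out a Cantor set.

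Egami (2007) solves two-regime problems with the transformation of Dayanik and Karatzas (2003). He characterizes optimal switching times as exit times from intervals, and finds each value function from one linear majorant when the continuation regions are connected. His Section 4.1 proposes an extension to any finite number of regimes.

Our example marks a limit of this program. For all $p>1$ sufficiently close to 1, the investment region of a firm without a plant has a Cantor set as its boundary, and no optimal strategy exists from uncountably many prices (Theorem 2.1). Costs that are not bounded away from zero are a familiar cause of nonexistence. The point here is the set on which it occurs: from almost every price a bounded number of switches is optimal, and the exceptional set has dimension close to $\log2/\log(1+p)$. The structure is also visible with finitely many regimes. With $m$ equally spaced sizes, some continuation region has at least a constant times $m^{2(p-1)/(5p)}$ components (Proposition 4.1). The admissible range of $p$ depends on the model, and we do not compute it.

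The mechanism starts from the observation of Décamps, Mariotti and Villeneuve that a firm hesitating between two projects prefers to wait. In our model it buys a small plant for the wait, sized for the middle of the waiting interval. On either side of the middle it hesitates again, and the argument repeats. The main work is to show that this happens at every scale with uniform estimates.

Section 2 sets up the problem, characterizes the value functions and the optimal sizes, and proves the main theorem. Section 3 treats the examples, including the first step of the induction for geometric Brownian motion. Section 4 turns to finitely many regimes and concludes.

## 2 Switching among a Continuum of Regimes

Let $dX_s=\mu(X_s)ds+\sigma(X_s)dW_s$ on an open interval $\mathcal I$, up to the exit time $\tau$ from $\mathcal I$. We use the augmented Brownian filtration. Given a discount rate $\alpha$ and a profit rate $f$, put
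$$R(x)=\mathbb E^x\int_0^\tau e^{-\alpha s}f(X_s)\,ds .$$
We consider two cases.

**(A)** $\mathcal I=(0,\infty)$ and $dX_s=\mu X_sds+\sigma X_sdW_s$, with $\sigma>0$ and $\alpha>\max(\mu,0)$. The profit rate is $f(x)=(\alpha-\mu)x$, so $R(x)=x$. The factor $\alpha-\mu$ only fixes the unit of price.

**(B)** $\mathcal I$ is bounded and $\alpha\ge0$. On $\overline{\mathcal I}$ the functions $\mu,\sigma,f$ are $C^\infty$, $\sigma>0$, and $f$ is positive and nondecreasing. We also assume $\max R<1$, which will ensure that the limit on size does not bind.

The regimes are the sizes $z\in[0,1]$. A switch to $\zeta$ costs
$$H(\zeta)=\zeta^p/p,\qquad 1<p\le2 .$$
We write $q=p/(p-1)$, so that $(p-1)(q-1)=1$.

A strategy $w$ consists of stopping times $0\le\theta_1\le\theta_2\le\cdots\le\infty$ with $\lim\theta_j\ge\tau$, and $\mathcal F_{\theta_j}$-measurable sizes $\zeta_j$. A switch to 0 is free but never helps, so we take $\zeta_j\in(0,1]$. Let $Z_s=z$ before $\theta_1$ and $Z_s=\zeta_j$ on $[\theta_j,\theta_{j+1})$. Define
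$$J^w(x,z)=\mathbb E^x\Big[\int_0^\tau e^{-\alpha s}Z_sf(X_s)\,ds-\sum_{\theta_j<\tau}e^{-\alpha\theta_j}H(\zeta_j)\Big],\qquad v(x,z)=\sup_wJ^w(x,z).$$

Clearly $v(x,0)\le v(x,z)\le v(x,0)+H(z)$. For $z>0$, the *continuation region* is $\mathbf C_z=\{x:v(x,z)>v(x,0)\}$. A size $z>0$ is *optimal at* $x$ if $v(x,z)=v(x,0)+H(z)$. The *investment region* $\Gamma$ is the set of $x\in\mathcal I$ at which some size is optimal.

### 2.1 Characterization of the value functions

Let $\mathcal A$ be the generator of $X$. We choose two solutions $\psi,\varphi$ of $(\mathcal A-\alpha)u=0$. In case (A) they are $\psi=x^\beta$ and $\varphi=x^{-\nu}$, with $\beta>1$ and $\nu>0$. In case (B), $\varphi$ is positive on $\overline{\mathcal I}$, and $\psi=0<\psi'$ at the left endpoint.

The increasing function $F=\psi/\varphi$ maps $\overline{\mathcal I}$ onto a closed interval $Y$ with left endpoint 0. We call $\hat u=(u/\varphi)\circ F^{-1}$ the *transform* of $u$, and put $g=\hat R$ and $h=\hat1$. Differentiation gives
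$$g''=-\omega\,(f\circ F^{-1}),\qquad h''=-\omega\,\alpha,\qquad \omega=\frac{2}{\sigma(\cdot)^2\varphi F'^2}\circ F^{-1}>0. \tag{2.1}$$
So $g$ is strictly concave and $h$ is concave. Both $g$ and $g/h$ tend to 0 at the finite endpoints of $Y$. In case (A), $g=y^{\gamma_1}$ and $h=y^{\gamma_0}$ with $0<\gamma_0<\gamma_1<1$.

For $a<b$ in $Y$, let $L_{ab}k$ be the affine function that agrees with $k$ at $a$ and $b$. Put
$$G_{ab}=g-L_{ab}g,\qquad T_{ab}=G_{ab}/h .$$
By Proposition A.2, $T_{ab}$ is the expected discounted profit of a unit plant until $F(X)$ leaves $(a,b)$. It increases when the interval is enlarged.

Let $V_z$ be the transform of $v(\cdot,z)$, set to 0 at the endpoints of $Y$, and let $U=V_0$. From the definitions, for $z\le z'$,
$$zg\le V_z\le g,\qquad 0\le V_{z'}-V_z\le(z'-z)g,\qquad U\le V_z\le U+H(z)h. \tag{2.2}$$

Call $\tilde U$ a *supersolution* if for each $z\in[0,1]$ there is a function $\tilde V_z$ on $Y$ such that $\tilde U\le\tilde V_z\le\tilde U+H(z)h$ and $\tilde V_z-zg$ is nonnegative, continuous and concave.

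**Lemma 2.1.** *(a) If $\tilde U$ is a supersolution, then $V_z\le\tilde V_z$ for all $z$. In particular $U\le\tilde U$.*

*(b) $V_z-zg$ is the smallest concave majorant of $U-zg$. In particular $U$ is concave, and $V_z(y)$ is jointly continuous.*

*Proof.* (a) Let $\tilde u,\tilde v_z$ have transforms $\tilde U,\tilde V_z$, and put $\xi_\theta=e^{-\alpha\theta}\tilde u(X_\theta)1_{\{\theta<\tau\}}\ge0$. Apply Proposition A.1 to $\tilde V_z-zg$ and the strong Markov property to $zR$. For stopping times $\theta\le\theta'$ we obtain, on $\{\theta<\tau\}$,
$$\mathbb E\Big[z\int_\theta^{\theta'\wedge\tau}e^{-\alpha s}f(X_s)ds+\xi_{\theta'}\,\Big|\,\mathcal F_\theta\Big]\le e^{-\alpha\theta}\tilde v_z(X_\theta)\le\xi_\theta+e^{-\alpha\theta}H(z).$$
The outer terms are continuous in $z$, so the inequality between them also holds for $\mathcal F_\theta$-measurable $z$. Use the first inequality on $[0,\theta_1]$ and the outer one on each $[\theta_j,\theta_{j+1}]$. Summing gives $J^w(x,z)\le\tilde v_z(x)$.

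(b) The firm can keep $z$ until $F(X)$ leaves $(a,b)$, and then follow a strategy that is nearly optimal for regime 0. Hence
$$V_z\ge L_{ab}U+zG_{ab}\quad\text{on }[a,b]. \tag{2.3}$$
The smallest concave majorant $N_z$ of $U-zg$ is the supremum of its chords, so $V_z\ge zg+N_z$.

Next, $N_z\ge0$. In case (B) this holds because $U-zg$ vanishes at both ends of $Y$. In case (A), use the chord over $[0,b]$ as $b\to\infty$, noting that $U-zg\ge-H(z)h$ and $h(b)/b\to0$. Since $0\le N_z\le g$, the function $N_z$ is continuous. Thus $U$ is a supersolution with $\tilde V_z=zg+N_z$, and (a) gives $V_z=zg+N_z$. Joint continuity follows from (2.2). ∎

### 2.2 Characterization of the optimal sizes

We now speak of sizes optimal at points $y=F(x)$ of the interior $Y^\circ$. The optimal pairs $(y,z)$ form a closed subset of $Y^\circ\times(0,1]$. By (2.2) they satisfy $z^{p-1}\le pg(y)/h(y)$, so optimal sizes tend to 0 at the finite endpoints of $Y$.

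By Lemma 2.1, $V_z-zg$ is affine on each component of $\{V_z>U\}$. If the component $(a,b)$ is bounded, (2.3) is therefore an equality. In case (A) all components are bounded when $z<1$. Indeed, $(1-z)g-h/p\le V_z-zg\le g$, so $V_z-zg$ tends to infinity sublinearly.

If $z$ is optimal at $y$, the component containing $y$ is called the *holding interval* of $(y,z)$.

**Lemma 2.2.** *(a) If $z$ is optimal at $y$, then $U$ is differentiable at $y$. For $z'>z$, the function $U-z'g$ is not concave on any nondegenerate interval containing $y$.*

*(b) Let $0<\varepsilon<1$. If no size exceeding $\varepsilon$ is optimal at any point of an open interval, then $U-\varepsilon g$ is convex there.*

*(c) If $z>0$, $y\in Y^\circ$ and $V_z(y)=U(y)$, then some size larger than $z$ is optimal at $y$.*

*Proof.* (a) Near $y$ we have $U\ge\lambda+zg-H(z)h$ with $\lambda$ affine, and equality holds at $y$. A concave function touched from below by a smooth one is differentiable at the point of contact. Moreover, $U-z'g$ is touched from below at $y$ by a strictly convex function. So it lies strictly above its tangent on both sides of $y$.

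(b) Fix $\varepsilon'\in(\varepsilon,1)$, and suppose $U-\varepsilon'g$ is not convex on some compact subinterval. By compactness there is $\eta>0$ such that $V_z\le U+H(z)h-\eta$ on that subinterval for all $z\ge\varepsilon'$. Convexity is a local property, so the subinterval contains some $[a,b]$ with
$$0<U-Q\le\eta\ \text{ on }(a,b),\qquad Q=L_{ab}U+\varepsilon'G_{ab}.$$
Let $\tilde U=Q$ on $[a,b]$ and $\tilde U=U$ elsewhere. We show that $\tilde U$ is a supersolution.

For $z\ge\varepsilon'$ take $\tilde V_z=V_z$. For $z<\varepsilon'$ take $\tilde V_z=\min(V_z,Q+H(z)h)$ on $[a,b]$ and $\tilde V_z=V_z$ elsewhere. In both cases $\tilde U\le\tilde V_z\le\tilde U+H(z)h$. In the second case, $V_z-zg$ has been replaced on $[a,b]$ by a smaller concave function with the same end values. This preserves concavity and nonnegativity.

This contradicts Lemma 2.1(a). Now let $\varepsilon'\downarrow\varepsilon$.

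(c) Otherwise no size in $[z,1]$ is optimal at $y$. By closedness, (b) applies near $y$ with some $\varepsilon<z$. Then $U-zg$ is strictly convex near $y$. But the concave function $V_z-zg$ touches it from above at $y$, which is impossible. ∎

By (c), $V_1>U$ on all of $Y^\circ$. Now let $(y,z)$ be optimal with a bounded holding interval $(a,b)$. By (2.2) and (2.3),
$$U\ge L_{ab}U+\zeta G_{ab}-H(\zeta)h\quad\text{on }[a,b],\qquad\zeta\in[0,1], \tag{2.4}$$
with equality at $(y,z)$. So $z$ maximizes $\zeta T_{ab}(y)-H(\zeta)$ over $[0,1]$. In case (A) boundedness forces $z<1$, and in case (B) we have $T_{ab}\le\max R<1$. In both cases, therefore,
$$z=T_{ab}(y)^{q-1}<1,\qquad U-L_{ab}U\ge\Phi_{ab}:=hT_{ab}^{\,q}/q\ \text{ near $y$, with equality at }y. \tag{2.5}$$

We next put all intervals on a common scale. Let $\Delta=(l,r)\subset Y$ be bounded. Let $M_\Delta$ be the maximum of $T_{lr}$ on $\Delta$, attained at $y_\Delta$, and put $z_\Delta=M_\Delta^{q-1}$. The *normal form* of $\Delta$ is obtained as follows.

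- Use the coordinate $t=(y-l)/(r-l)$, in which $y_\Delta$ becomes $t_0$.
- Replace $g$ by $G=G_{lr}/G_{lr}(y_\Delta)$ and $h$ by $h/h(y_\Delta)$.
- Subtract $L_{lr}U$ from $U$ and from every $V_z$.
- Measure sizes in units of $z_\Delta$ and values in units of $z_\Delta G_{lr}(y_\Delta)$.

Since $z_\Delta^{p-1}=M_\Delta$, the cost term is again $H(z)h$. So Lemmas 2.1(b) and 2.2, the last part of (2.2), and (2.3)–(2.5) keep their form, except that the size limit becomes $1/z_\Delta$. With $T=G/h$ we have
$$U(0)=U(1)=G(0)=G(1)=0,\qquad G(t_0)=h(t_0)=\max_{(0,1)} T=1 .$$

In case (A) the intervals $(0,r)$ are called *singular*. They share one pair $(G,h)$, with $T$ proportional to $t^{\gamma_1-\gamma_0}-t^{1-\gamma_0}$. Let $t_*$ be its maximizer. An interval is *regular* if $l\ge t_*r/2$ in case (A), and always in case (B). Its *relative length* is $(r-l)/r$ in case (A) and $r-l$ in case (B).

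From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and may change from line to line. **They depend neither on $p$ nor on the interval.**

**Lemma 2.3.** *There is $\kappa\in(0,1)$, independent of $p$, such that the normal form of every regular or singular interval has the following properties.*

*(i) We have $c\le t_0\le1-c$ and $(h-G)''(t_0)\ge c$. Let $\Omega=[-c,1+c]\cap Y$ in the regular case and $\Omega=[t_0/2,1+c]$ in the singular case. On $\Omega$, the $C^3$ norms of $G$ and $h$ are at most $C$, $h\ge c$, and $G''\le-c$.*

*(ii) On $(0,1)$ we have $t(1-t)T'/T=(t_0-t)k(t)$ with $c\le k\le C$. Also*
$$|t(1-t)h'/h|\le C,\qquad 1-th'/h\ge c,\qquad 1+(1-t)h'/h\ge c .$$

*(iii) Let $M(a,b)=\max_{(a,b)} T_{ab}$. Then $M(0,t_0)\le\kappa$ and $M(t_0,1)\le\kappa$. Moving the endpoints of $(0,1)$, $(0,t_0)$ or $(t_0,1)$ by at most $\eta\le c$ within $Y$ changes $M$ by $O(\eta)$. In the singular case the endpoint 0 is kept fixed.*

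*(iv) As the relative length tends to 0, $(G,h)\to(4t(1-t),1)$ in $C^3[0,1]$.*

*Proof.* Let $y_0$ be a critical point of $T_{lr}$ in a regular interval, and put $e=T_{lr}(y_0)>0$. The function $E=G_{lr}-eh$ has a double zero at $y_0$, and $E''=-\omega(f\circ F^{-1}-\alpha e)$. Suppose $E''(y_0)\ge0$. Since $f$ is nondecreasing, $E$ is then convex on $[l,y_0]$, so $E(l)\ge0$. But $E(l)=-eh(l)<0$. Hence every critical point is a nondegenerate maximum, and there is exactly one.

Taylor's formula gives (iv). The pairs $(G,h)$ of regular intervals are parametrized by $l/r$ in case (A) and by $(l,r)$ in case (B). After adding the limit in (iv), they form a compact family in $C^3$.

For each member of the family, $T$ has simple zeros at 0 and 1 and one nondegenerate critical point. So $k$ extends to a positive continuous function on $[0,1]$, which depends continuously on the member. Strict concavity of $G$ gives $M(0,t_0)<1$ and $M(t_0,1)<1$. Concavity of $h$ gives $h-th'\ge h(0)$ and $h+(1-t)h'\ge h(1)$. Finally, $(G-L_{ab}G)^+$ is Lipschitz in $(a,b)$ near each of the three intervals in (iii). Compactness makes all these bounds uniform.

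The single singular pair is checked from its formula. At the endpoint 0, use $tT'/T\to\gamma_1-\gamma_0>0$, $th'/h=\gamma_0<1$, and $M(0,b)=b^{\gamma_1-\gamma_0}$. ∎

### 2.3 The splitting of gaps

We may increase $\kappa<1$, and will do so once in Example 3.1, independently of $p$. Put
$$\delta=\kappa^{q/4}.$$
The *collars* of $\Delta=(l,r)$ are $[l-\delta|\Delta|,l]$ and $[r,r+\delta|\Delta|]$. An endpoint of $\Delta$ that is also an endpoint of $Y$ has no collar.

Suppose $M_\Delta<1$ and, in case (A), that $l=0$ or $l\ge t_*r$. We call $\Delta$ a *gap* if:

**(G1)** each collar lies in $Y$, and $U-\delta^{-1}z_\Delta g$ is concave on it;

**(G2)** the holding interval of every optimal pair $(y,z)$ with $y\in\Delta$ lies in the union of $\Delta$ and its collars.

The definition involves none of the constants $c,C$. Errors therefore do not accumulate when the next result is iterated.

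**Proposition 2.1.** *For all sufficiently large $q$, every gap $\Delta$ is the disjoint union of a gap $\Delta_0$, a closed interval $P(\Delta)$ and a gap $\Delta_1$, in this order. They have the following properties.*

*(a) In normal form, $P(\Delta)=[t_-,t_+]$, where $t_0-t_-$ and $t_+-t_0$ lie in $[c/q,C/q]$. Moreover,*
$$\begin{aligned}qt\,T'/T&=1-t\,h'/h+O(q^2\delta)&&\text{at }t=t_-,\\ -q(1-t)\,T'/T&=1+(1-t)\,h'/h+O(q^2\delta)&&\text{at }t=t_+.\end{aligned} \tag{2.6}$$

*(b) At each point of $P(\Delta)$ exactly one size is optimal. It is at least $z_\Delta/2$, and its holding interval contains $\Delta$. The function $U-cz_\Delta g$ is concave on $P(\Delta)$.*

*(c) All sizes optimal at points of $\Delta$ are at most $2z_\Delta$, and $z_{\Delta_i}\le C\delta^4z_\Delta$. Each collar of $\Delta_i$ lies in $P(\Delta)$ or in a collar of $\Delta$.*

We call $P(\Delta)$ the *core* of $\Delta$, and $\Delta_0,\Delta_1$ its *children*.

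*Proof.* We work in normal form. By (G2), (2.5) and Lemma 2.3(iii), every size optimal in $(0,1)$ is at most $(1+C\delta)^{q-1}\le2$. Call an optimal pair $(t,z)$ with $t\in(0,1)$ *major* if its holding interval contains $(0,1)$, and *minor* otherwise.

**Step 1: major pairs are close to $(t_0,1)$.** Let $(t,z)$ be major, with holding interval $(a,b)$. Then $-\delta\le a\le0$ and $1\le b\le1+\delta$, so $(a,b)$ is regular or singular.

The concave function $U-L_{ab}U$ vanishes at $a$ and $b$. By (2.5), it has the same value and derivative at $t$ as $\Phi_{ab}$. Hence
$$-\frac1{b-t}\le q\frac{T_{ab}'(t)}{T_{ab}(t)}+\frac{h'(t)}{h(t)}\le\frac1{t-a}.$$
Lemma 2.3(ii), applied to $(a,b)$, shows that $t$ is within $C/q$ of the maximizer of $T_{ab}$.

The difference $T_{ab}-T=-(L_{ab}G)/h$ is $O(\delta)$ in $C^2(\Omega)$. So $T=1+O(\delta)$ and $T'=O(\delta)$ at that maximizer, which by (ii) is within $O(\delta)$ of $t_0$. We conclude that
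$$|t-t_0|\le C/q,\qquad T_{ab}(t)=1+O(q^{-2}),\qquad z=T(t)^{q-1}+O(q\delta)=1+O(1/q). \tag{2.7}$$

**Step 2: minor pairs have exponentially small sizes.** For $\eta>0$, let $E_\eta$ be the set of optimal pairs with $t\in(0,1)$ and $z\ge\eta$. This set is compact. Indeed, its points cannot approach an endpoint of $Y$, where optimal sizes tend to 0. They cannot approach an endpoint with a collar either. The limit would be an optimal size at most $2<\delta^{-1}$ at that endpoint, contrary to (G1) and Lemma 2.2(a).

A pair in $E_\eta$ is minor exactly when $V_z(t_1)=U(t_1)$ for some $t_1\in(0,1)$. By Lemma 2.2(c), such a point $t_1$ lies in the projection of $E_\eta$, which is a compact subset of $(0,1)$. So the minor pairs form a closed subset of $E_\eta$.

If minor pairs exist, there is therefore one of largest size $z$. At its point $t_1$ a strictly larger size is optimal, and that pair must be major. Hence $|t_1-t_0|\le C/q$. The holding interval of our minor pair lies in $[-\delta,t_1]$ or in $[t_1,1+\delta]$. By (2.5) and Lemma 2.3(iii), all minor sizes are at most
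$$\varepsilon:=(\kappa+C/q)^{q-1}=O(\delta^4). \tag{2.8}$$

Let $P$ be the set of points at which a major size is optimal. It is the projection of $E_{1/2}$, so it is compact. By Lemma 2.2(b),
$$U-\varepsilon G\ \text{ is convex on each component of }(0,1)\setminus P. \tag{2.9}$$
If $P$ were empty, this would give $U(t_0)\le\varepsilon$. But (2.4) with $\zeta=1$ gives $U(t_0)\ge1/q$. So $P$ is nonempty. Let $t_-=\min P$ and $t_+=\max P$.

**Step 3: the major size is a Lipschitz function of the state.** Take major pairs $(t,z)$ and $(t',z')$, with holding intervals $(a,b)$ and $(a',b')$. Write $V_z=zG+\lambda_z$ on $[a,b]$, with $\lambda_z$ affine, and likewise for $z'$. Concavity of $U$ and (2.3) give, on $[0,1]$,
$$0\le V_z-U\le zG_{ab},\qquad (z'-z)G_{ab}\le V_{z'}-V_z\le(z'-z)G_{a'b'} .$$
At 0 and 1, both $G_{ab}$ and $G_{a'b'}$ are $O(\delta)$. So, for values and slopes on $\Omega$,
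$$\lambda_z=O(\delta),\qquad\lambda_{z'}-\lambda_z=O(\delta|z'-z|). \tag{2.10}$$

Put $D_z=zG+\lambda_z-U$. This function vanishes at $b$. It is nonnegative everywhere, because the concave function $V_z-zG$ lies below $\lambda_z$. If there is a right collar, (G1) gives $D_z''\ge c/\delta$ on it, in the sense of distributions. Both $b$ and $b'$ lie in that collar, so
$$\frac c\delta(b'-b)^2\le D_z(b')+D_{z'}(b)=(D_z-D_{z'})(b')-(D_z-D_{z'})(b)\le C|z'-z|\,|b'-b| .$$
If there is no right collar, then $b=b'$. The left side is treated in the same way, and we obtain $|a'-a|+|b'-b|\le C\delta|z'-z|$.

By (2.5), $z^{p-1}=T_{ab}(t)$. By Step 1, $T'_{ab}=O(1/q)$ between $t$ and $t'$. Therefore
$$\frac cq|z'-z|\le|T_{a'b'}(t')-T_{ab}(t)|\le\frac Cq|t'-t|+C\delta|z'-z| .$$
Since $q\delta\to0$, this yields
$$|z'-z|\le C|t'-t|. \tag{2.11}$$

**Step 4: $P$ is an interval.** At a major pair,
$$U(t)=\lambda_z(t)+zG(t)-H(z)h(t),\qquad U'(t)=\lambda_z'+zG'(t)-H(z)h'(t). \tag{2.12}$$
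Consider $zG'(t)-H(z)h'(t)$ for $(t,z)$ within $C/q$ of $(t_0,1)$. Its derivative in $t$ is $(G-h)''(t_0)+O(1/q)\le-c$. Its derivative in $z$ is $G'-z^{p-1}h'$, which is $O(1/q)$ because $G'(t_0)=h'(t_0)$. Together with (2.10) and (2.11), this gives
$$U'(t')-U'(t)\le-c(t'-t)\qquad\text{for }t<t'\text{ in }P. \tag{2.13}$$
If $(t,t')$ were a component of $[t_-,t_+]\setminus P$, then (2.9) would give $U'(t')-U'(t)\ge-C\varepsilon(t'-t)$, a contradiction. So $P=[t_-,t_+]$. By (2.13), $U-cG$ is concave on $P$.

**Step 5: the endpoints of $P$.** On $[0,t_-]$, the function $U$ is concave, $U-\varepsilon G$ is convex, and both vanish at 0. Hence
$$0\le U-tU'\le\varepsilon(G-tG')=O(\varepsilon)\qquad\text{at }t=t_- .$$
Let $\Phi=hT^q/q$. Its value and derivative are given by the right sides of (2.12), with $\lambda_z$ omitted and $z$ replaced by $T(t)^{q-1}$. By (2.7) and (2.10), we get $\Phi-t\Phi'=O(q\delta)$ at $t_-$. Dividing by $\Phi(t_-)\ge c/q$ gives the first equation in (2.6). The second follows in the same way from $U+(1-t)U'$ at $t_+$.

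By Lemma 2.3(ii), the right sides of (2.6) are at least $c$, and therefore $t_0-t_-\ge c/q$ and $t_+-t_0\ge c/q$. With (2.7), this proves (a). Since $P$ is nondegenerate, Lemma 2.2(a) and Step 4 exclude minor sizes on $P$. With (2.11), this proves (b).

**Step 6: the children are gaps.** We treat $\Delta_0=(0,t_-)$, the other child being similar. The condition on $l/r$ in case (A) holds for both children, because $t_+>t_*$ when $\Delta$ is singular.

Lemma 2.3(iii) gives $z_{\Delta_0}\le C\delta^4$ in the present units. The collars of $\Delta_0$ have length at most $\delta$, so they lie in $P$ and in the left collar of $\Delta$, if there is one. On these sets $U-cG$ is concave. Since $\delta^{-1}z_{\Delta_0}\le C\delta^3<c$, condition (G1) holds.

Let $z$ be optimal at a point of $\Delta_0$, with holding interval $(a,b)$. Then $z\le\varepsilon$. On the part of $[a,b]$ lying in $P$, and on the part lying in the left collar of $\Delta$, the function $D=V_z-U$ satisfies
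$$0\le D\le H(z)h\le C\varepsilon,\qquad D''\ge c. \tag{2.14}$$
An interval on which (2.14) holds has length at most $C\sqrt\varepsilon=O(\delta^2)$, as one sees by comparing its midpoint with its endpoints. Since $|P|\ge c/q$, it follows that $(a,b)\subset[-C\delta^2,t_-+C\delta^2]$. For large $q$ we have $C\delta^2\le\delta t_-$. This proves (G2) and completes the proof of (c). ∎

We can now state the main result. A Cantor set is a nonempty compact subset of $\mathbb R$ with no interior points and no isolated points.

**Theorem 2.1.** *Assume (A) or (B). There are $p_0>1$ and $c>0$, depending only on $\mathcal I,\mu,\sigma,\alpha,f$, such that for every $p\in(1,p_0)$ there is a Cantor set $K\subset\overline{\mathcal I}$ with the following properties.*

*(a) The investment region $\Gamma$ is the union of the closures of the components of $\mathcal I\setminus K$. Thus $K$ is the boundary of $\Gamma$, and $K\cap\Gamma$ is countable.*

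*(b) At each $x\in\Gamma$ exactly one size $z^*(x)$ is optimal. The function $z^*$ is not monotone in any neighborhood of any point of $K$.*

*(c) From $(x,0)$ an optimal strategy exists if and only if $x\in\Gamma$. From $(x,z)$ with $z>0$ one always exists. Whenever one exists, it can be chosen so that the number of switches is bounded by a constant depending on $(x,z)$.*

*(d) The Hausdorff dimension of $K$ is less than 1 and satisfies*
$$\Big|\dim_HK-\frac{\log2}{\log(1+p)}\Big|\le e^{-c/(p-1)} .$$

*Proof.* In case (B), $Y^\circ$ is a gap, since it has no collars and $M_{Y^\circ}=\max R<1$. In case (A), Example 3.1 below produces, without using this theorem, a gap $(0,r)$ such that the only optimal size at each point of $[r,\infty)$ is 1. We count this half-line as an additional core.

Starting from this first gap, Proposition 2.1 gives $2^n$ gaps of generation $n$. Their closures are disjoint, and their lengths tend to 0 geometrically. Let $\mathcal K$ be the intersection over $n$ of the unions of these closures. It is a Cantor set, and so is $K=F^{-1}(\mathcal K)$.

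*(a) and (b).* At a point of a core, exactly one size is optimal. Any other point of $Y^\circ$ lies in a gap of every generation. An optimal size there would be at most $2z_\Delta$ for each of these gaps. Since $z_\Delta\to0$, there is none. This proves (a) and uniqueness.

Every neighborhood of a point of $\mathcal K$ contains a gap $\Delta$. By Proposition 2.1, the optimal sizes on $P(\Delta)$ exceed those on both $P(\Delta_0)$ and $P(\Delta_1)$. So $z^*$ is not monotone there.

*(c).* At a point of $P(\Delta)$, buy the optimal size and keep it until the exit from its holding interval. Each end of that interval is an endpoint of $Y$ or lies in a collar of $\Delta$, hence in an earlier core. Repeat the rule there. On the additional core of case (A), buy size 1 and keep it forever. By induction on the generation $n$ of $\Delta$, equality in (2.3) shows that this strategy attains $v(x,0)$. It makes at most $n+2$ switches.

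For $0<z<1$, wait until $V_z=U$. Unless the process has been absorbed, it is then in a core by Lemma 2.2(c), and we continue as above. For $z=1$, never switch.

Conversely, let $w$ be optimal from $(x,0)$. Inserting a purchase of size $z$ at time 0 changes its payoff by
$$z\,\mathbb E^x\int_0^{\theta_1\wedge\tau}e^{-\alpha s}f(X_s)\,ds-z^p/p .$$
This is positive for small $z$ unless $\theta_1=0$ almost surely. Hence $\theta_1=0$, and $\zeta_1$ is almost surely constant. Then $v(x,0)=J^w(x,0)\le v(x,\zeta_1)-H(\zeta_1)$, so $x\in\Gamma$.

*(d).* Fix $q$ and let the relative length of a gap tend to 0. By Lemma 2.3(iv), the first equation in (2.6) becomes
$$\frac{q(1-2t_-)}{1-t_-}=1+O(q^2\delta)+o(1).$$
The same holds with $1-t_+$ in place of $t_-$. Note that $(q-1)/(2q-1)=1/(1+p)$. So every gap of small enough relative length satisfies
$$\rho_-\le\frac{|\Delta_i|}{|\Delta|}\le\rho_+,\qquad\rho_\pm=\frac1{1+p}\pm Cq\delta<\frac12 . \tag{2.15}$$

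Consider the part of $\mathcal K$ in the closure of such a gap. Covering it by the $2^n$ descendants of depth $n$ shows that its dimension is at most $\log2/\log(1/\rho_+)$.

For the lower bound, give each descendant of depth $n$ the mass $2^{-n}$. Two such descendants are separated by a core, whose length is at least a fixed multiple of $\rho_-^n$. A set of smaller diameter therefore has mass at most $2^{-n}$. The mass distribution principle shows that the dimension is at least $\log2/\log(1/\rho_-)$.

Countably many such parts cover $\mathcal K\setminus\{0\}$, and $F$ is a diffeomorphism on $\mathcal I$. So $\dim_HK<1$, and it differs from $\log2/\log(1+p)$ by $O(q\kappa^{q/4})$. This is at most $e^{-c/(p-1)}$ for large $q$. ∎

## 3 Examples

**Example 3.1 (Geometric Brownian motion).** We construct the first gap in case (A), for large $q$.

**Solution.** (1) Consider a firm that owns size $z$ and may buy only size 1. This is the problem of McDonald and Siegel (1986). With $x^*=\beta/((\beta-1)p)$, its value is
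$$u_z(x)=\begin{cases}zx+\dfrac{x^*}{\beta}\Big(\dfrac{(1-z)x}{x^*}\Big)^{\beta},&(1-z)x\le x^*,\\[2mm] x-1/p,&(1-z)x\ge x^*.\end{cases}$$
The function $\hat u_z-zg$ is the smallest nonnegative concave majorant of $(1-z)g-h/p$. Also, $u_z$ is nondecreasing in $z$, and $u_z'\le1$. So $u_z-u_0$ attains its maximum on $(0,x^*]$. A calculation there gives
$$\max_x\,(u_z-u_0)=\frac{z\,\vartheta(z)}p,\qquad\vartheta(z)=\Big(\frac z{1-(1-z)^\beta}\Big)^{1/(\beta-1)} . \tag{3.1}$$

(2) The function $\vartheta$ does not depend on $p$. It extends continuously to $[0,1]$, with $\vartheta(0)=\beta^{-1/(\beta-1)}$, and it is less than 1 on $[0,1)$. Increase $\kappa<1$ so that $\vartheta\le\kappa$ on $[0,1/2]$. Since $\log\vartheta(z)/\log z\to1/(\beta-1)$ as $z\uparrow1$, we also have $\vartheta(z)\le z^c$ on $[1/2,1]$.

Put $\varepsilon=\kappa^{q-1}=O(\delta^4)$. For large $q$ these bounds give $\vartheta(z)<z^{p-1}$ on $(\varepsilon,1)$. By (3.1),
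$$u_z-u_0<H(z)\quad\text{for }\varepsilon<z<1,\qquad u_1-u_0\le H(1).$$
So $\hat u_\varepsilon$ is a supersolution, with $\tilde V_z=\hat u_{\max(z,\varepsilon)}$. Lemma 2.1 gives $U\le\hat u_\varepsilon$, and $V_z\le\hat u_z$ for $z\ge\varepsilon$. Since also $U\ge\hat u_0$, no size in $(\varepsilon,1)$ is optimal anywhere.

(3) Size 1 is optimal exactly on $P_*=\{y>0:U=g-h/p\}$. The bounds on $U$ give
$$[F(x^*/(1-\varepsilon)),\infty)\subset P_*\subset[F(x^*),\infty).$$
Since $\alpha-\mu\beta=\sigma^2\beta(\beta-1)/2>0$, for $x\ge x^*$ we have
$$\frac{\alpha}{pf(x)}\le\frac{\alpha(\beta-1)}{(\alpha-\mu)\beta}<1 .$$
By (2.1), $g-h/p-cg$ is therefore concave on $[F(x^*),\infty)$.

Suppose an open interval disjoint from $P_*$ had both ends in $P_*$. By Lemma 2.2(b), $U-\varepsilon g$ would be convex on it, and so would $U-(g-h/p)$. The latter function is positive inside the interval and zero at its ends, which is impossible. Hence $P_*=[r,\infty)$ with $c\le r\le C$. By Lemma 2.2(a), the only optimal size on $P_*$ is 1.

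(4) For $\Delta=(0,r)$ we compute
$$M_\Delta=F^{-1}(r)\,\vartheta(0)\Big(1-\frac1\beta\Big)\le\frac{\kappa}{p(1-\varepsilon)}\le\kappa .$$
So $z_\Delta\le\varepsilon$, and (G1) follows from the concavity of $U-cg$ on $P_*$.

A size optimal in $\Delta$ is at most $\varepsilon$. If its holding interval $(a,b)$ has $b>r$, then (2.14) holds on $[r,\min(b,2r)]$. Hence $b-r\le C\delta^2\le\delta r$, which is (G2). Thus $(0,r)$ is a gap. ∎

**Remark 3.1.** Formula (3.1) and Lemma 2.1 also hold for $p=1$. Since $\vartheta\le1$, the function $\hat u_0$ is then a supersolution. So a firm without a plant does best by buying the largest plant once, at the threshold $x^*$. An arbitrarily small degree of decreasing returns replaces this one threshold by a Cantor set of dimension close to 1.

**Example 3.2 (Absorbed diffusions).** Case (B) includes an Ornstein–Uhlenbeck price absorbed at two positive levels, with $f$ proportional to the price and scaled so that $\max R<1$.

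The simplest instance of (B) is standard Brownian motion on $(0,1)$, with $\alpha=0$ and $f=1$. The transformation can then be taken to be the identity, and $T_{ab}(x)=(x-a)(b-x)$. By Lemma 2.1 and (2.4), $qv(\cdot,0)$ is the smallest continuous nonnegative function $u$ satisfying
$$u(x)\ge\frac{b-x}{b-a}u(a)+\frac{x-a}{b-a}u(b)+\big[(x-a)(b-x)\big]^q,\qquad0\le a<x<b\le1 .$$
All intervals have the same pair $(G,h)$, so for large $q$ the estimate (2.15) holds from the first generation. The set $K$ is obtained by repeatedly removing a middle fraction $(p-1)/(p+1)+O(q\delta)$ of each interval.

## 4 Extensions and conclusions

### 4.1 Finitely many regimes

Restrict the sizes to $\{0,1/m,\dots,1\}$, keeping all other data. Write $V_z^{(m)}$ and $U^{(m)}$ for the transformed value functions. Lemma 2.1 holds for this problem with the same proof.

Given any strategy, round each purchase down to the grid, omitting it if the result is 0. This shows that, for $z$ in the grid,
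$$0\le V_z-V_z^{(m)}\le g/m. \tag{4.1}$$

**Proposition 4.1.** *Assume (A) or (B), and fix $p>1$ sufficiently close to 1. There is $c_p>0$ such that:*

*(a) in the problem with all sizes, $\mathbf C_z$ has at least $c_pz^{-2(p-1)/5}$ components for all small $z>0$;*

*(b) in the problem on the grid, for all large $m$, some regime has a continuation region with at least $c_pm^{2(p-1)/(5p)}$ components.*

*Proof.* Constants with subscript $p$ may depend on $p$, but not on $z$ or $m$. By Lemma 2.3(iii) and (iv), $M_{\Delta_i}/M_\Delta=1/4+O(1/q)+o(1)$ as the relative length tends to 0. So we can fix a gap $\Delta^*$, with closure in $Y^\circ$, such that
$$z_{\Delta_i}\ge5^{1-q}z_\Delta \tag{4.2}$$
for $\Delta^*$ and all its descendants. On $\Delta^*$, the functions $g$, $h$ and $-g''$ lie between positive constants. Hence $|P(\Delta)|^2\ge c_pM_\Delta$ for these gaps.

Let $\Lambda$ be a large constant. For small $z$, let $n$ be the largest integer with $5^{(1-q)n}z_{\Delta^*}\ge\Lambda z$.

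First let $\Delta$ have depth less than $n$ below $\Delta^*$. Then $z_\Delta\ge\Lambda z$, so Proposition 2.1(b) gives $(U-zg)''\le-c_pz_\Delta$ on $P(\Delta)$. The uniform distance on $P(\Delta)$ from $U-zg$ to any affine function is therefore at least
$$c_pz_\Delta M_\Delta=c_pz_\Delta^p\ge c_p\Lambda^pz^p .$$
On the other hand, $0\le V_z-U\le C_pz^p$. For large $\Lambda$, it follows that $V_z-zg$ is not affine on $P(\Delta)$. By (4.1), neither is $V_z^{(m)}-zg$, if $z$ is in the grid and $z^p\ge1/m$. So in both problems, $P(\Delta)$ contains a point outside the continuation region of $z$.

Next let $\Delta$ have depth $n$. Follow any line of descendants to the first $\Delta'$ with $2z_{\Delta'}\le z$. By (4.2), the optimal size $z'$ at a point of $P(\Delta')$ lies in $[c_pz,z]$. At that point,
$$V_z-U\ge V_{z'}-U=H(z')h\ge c_pz^p .$$
So the point is in the continuation region of $z$. By (4.1), the same is true on the grid, provided $z^p\ge C_p/m$.

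The $2^n$ gaps of depth $n$ are separated by cores of smaller depth. So there are at least $2^n$ components. Since $\log2/\log5>2/5$, we have $2^n\ge c_pz^{-2(p-1)/5}$, which proves (a). For (b), take the smallest grid point $z$ with $z^p\ge C_p/m$. ∎

### 4.2 Conclusions

The characterization of value functions by concave majorants survives the passage to a continuum of regimes, and it was our main tool. The reduction to finitely many linear majorants does not survive, and neither does the existence of an optimal strategy. Both fail for geometric Brownian motion with linear profit and a power cost that is independent of the state. For finitely many equally spaced regimes, a method that lists all thresholds must produce a list growing at least like a power of the number of regimes.

These results require $p$ close to 1, because the proof uses the rapid decrease of plant size from one generation to the next. We have not determined whether the Cantor structure persists for larger exponents, such as quadratic cost in Example 3.2. We also do not claim that the exponents in Proposition 4.1 are sharp.

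## Appendix A. Facts from Optimal Stopping Theory

The following two facts are standard; see Dayanik and Karatzas (2003). We use the notation of Section 2.1.

**Proposition A.1.** *If $\hat u$ is nonnegative, continuous and concave on $Y$, then $e^{-\alpha(s\wedge\tau)}u(X_{s\wedge\tau})$ is a continuous nonnegative supermartingale.*

Indeed, $\hat u$ is an infimum of countably many nonnegative affine functions. Each is the transform of a linear combination of $\psi$ and $\varphi$, and so gives a nonnegative local martingale.

**Proposition A.2.** *Let $a<F(x)<b$ with $a,b\in Y$, and let $\theta$ be the exit time of $F(X)$ from $(a,b)$. If $\hat u$ vanishes at the finite endpoints of $Y$, then*
$$\mathbb E^x\big[e^{-\alpha\theta}u(X_\theta)1_{\{\theta<\tau\}}\big]=\varphi(x)\,L_{ab}\hat u(F(x)).$$
*In particular, taking $u=R$,*
$$\mathbb E^x\int_0^\theta e^{-\alpha s}f(X_s)\,ds=\varphi(x)\,G_{ab}(F(x))=T_{ab}(F(x)).$$
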